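# The Cost of Caustics in Wave-Based Imaging Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A FIONet approximates a Fourier integral operator (FIO) by a sum of channels, each made of a filter, a warp and a multiplier. At frequency $\lambda$ in the plane, the standard construction uses about $\lambda^{1/2}$ channels. It breaks down when the medium focuses plane waves, and we ask how many channels are needed then. For stable networks, fixed accuracy and any smooth heterogeneous geometry, we prove that the width grows with exponent exactly $\max(1/2,\gamma)$, where $\gamma$ is the growth exponent of the mean peak intensity of a focused plane wave. In particular, generic caustics leave the exponent $1/2$ unchanged, and the cusp is the critical case. This requires rough warps: with uniformly Lipschitz warps, any caustic raises the exponent to $1$.

## 1 Introduction

We study what it costs a wave-routing network to image through a caustic. The FIONet of Kothari, de Hoop and Dokmanić [1] filters its input, resamples each filtered copy on a warped pixel grid, and adds the results with spatial weights. With linear filters, as in their approximation theorem, it computes

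$$
\mathcal Nu(y)=\sum_{j=1}^N a_j(y)\,(H_ju)(T_j(y)). \tag{1}
$$

Here $H_j$ is a convolution, $T_j$ is a warp and $a_j$ is a multiplier. We call $N$ the width.

The design assumes that a wave packet with initial orientation $\nu$ reaches the pixel $y$ from one place $T_\nu(y)$, which depends smoothly on $y$. One then needs a few channels for each of the $\lambda^{1/2}$ orientations in the dyadic parabolic tiling. Behind a low-velocity lens, however, parallel rays cross. The map $T_\nu$ becomes multivalued and its derivative blows up. The authors of [1] remark that their network can learn warps more general than diffeomorphisms and so accommodate caustics. We ask how wide it must then be, and how general the warps.

### 1.1 Our results

We show that the width is determined by how brightly the operator focuses plane waves (Theorem 1), and that Lipschitz warps are much less efficient (Theorem 2). Both theorems allow arbitrarily degenerate caustics. The table lists special cases, in which the worst caustic occurs for a set of directions of positive measure. Factors $\lambda^{o(1)}$ are omitted.

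| Worst caustic | Peak intensity | Width, arbitrary warps | Width, Lipschitz warps |
|---|---|---|---|
| Fold | $\lambda^{1/3}$ | $\lambda^{1/2}$ | $\lambda$ |
| Cusp | $\lambda^{1/2}$ | $\lambda^{1/2}$ | $\lambda$ |
| Order $k\ge4$ | $\lambda^{(k-1)/(k+1)}$ | $\lambda^{(k-1)/(k+1)}$ | $\lambda$ |
| Perfect focus | $\lambda$ | $\lambda$ | $\lambda$ |

The error is a fixed small number in operator norm. The networks are stable, meaning that they do not rely on large cancellations between channels (Section 3.1).

### 1.2 Relation to prior work

Representations (1) of width about $\lambda^{1/2}$ are due to Candès, Demanet and Ying [2] and to Andersson, de Hoop and Wendt [3]. They need a smooth phase $S(y,\xi)$, which does not exist at a caustic. The closest work is by de Hoop, Uhlmann, Vasy and Wendt [4], who remove the caustic by warping the input *before* filtering it. This adds a second warping stage, so it is not of the form (1). Butterfly algorithms [5] are faster but also use several stages. Our subject is the expressivity of one stage.

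Within (1), direct Kirchhoff summation handles caustics with width about $\lambda$. We know of no better published bound, and of no lower bound that allows arbitrary filters and warps. Expansions without warps are analyzed in [6], and networks made only of warps are proposed in [7].

The intensities in the table are classical [8]. Our construction borrows hashing from the count sketch [9], and the suppression of crosstalk by random phases from seismic migration [10]. One of the lower bounds uses the $TT^*$ argument behind Strichartz estimates.

## 2 Focusing by Fourier integral operators

Let $F$ be a classical elliptic FIO of order zero on $\mathbb T^2=\mathbb R^2/(2\pi\mathbb Z)^2$, associated with the graph of a homogeneous canonical transformation. An example is the half-wave propagator of a smooth periodic medium at any fixed time.

Inputs belong to the span $\mathcal H$ of the plane waves $e_\xi(x)=e^{ix\cdot\xi}$ with

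$$\xi\in\Xi=\{\xi\in\mathbb Z^2:\lambda\le|\xi|\le4\lambda\},$$

and $\|u\|^2=\sum|\hat u(\xi)|^2$. Outputs are sampled on the regular $M\times M$ grid $G$ and measured in the root mean square norm. We take $M=\lceil C_0\lambda\rceil$, with a fixed oversampling factor $C_0$ that is large enough for $F$. The frequency $\lambda$ is always large, and constants in $\lesssim$ and $\approx$ are independent of it.

### 2.1 Routing, fronts and caustics

The canonical transformation sends $(x,\nu)$, where $\nu=(\cos\theta,\sin\theta)$, to a covector $\eta$ at a point $Y(x,\nu)$. We say that $x$ is *routed* to $Y(x,\nu)$. Put $\nu^\perp=\partial_\theta\nu$ and $\partial_\perp=\nu^\perp\cdot\nabla_x$.

The map $Y$ is a submersion and $\eta\cdot dY=\nu\cdot dx$. Hence $\partial_\perp Y$ and $\partial_\theta Y$ are parallel and not both zero. Define $\kappa(x,\nu)\in\mathbb R\cup\{\infty\}$ by

$$\partial_\perp Y=\kappa\,\partial_\theta Y .$$

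Up to sign, $\kappa$ is the curvature of the *front* of $y$, the curve of all points routed to $y$. A *caustic* point is one where $D_xY$ is singular, or equivalently $\kappa=0$.

We call $F$ *heterogeneous* if $\kappa$ is not a function of $\nu$ alone. This excludes, for example, a single filter followed by a single warp.

### 2.2 Local representations

We use two standard local forms [12, §§18.2, 25.3]. Away from caustics, $F$ is microlocally given by

$$Fe_\xi(y)=a(y,\xi)e^{iS(y,\xi)}, \tag{2}$$

where $a$ is elliptic of order zero and $\partial_\xi S(\cdot,\nu)$ is a local inverse of $Y(\cdot,\nu)$. Differentiating $Y(\partial_\xi S(y,\nu),\nu)=y$ in $\theta$ shows that the second derivative of $S(y,\cdot)$ at $\nu$ in the direction $\nu^\perp$ is $-1/\kappa$.

Near a point with $\kappa\ne\infty$, there are orthonormal coordinates $x=(t,x_2)$ in which the fronts are graphs $x_2=\phi(y,t)$ with $|\phi_t|\le1/4$. Let $\nu_p$ be the unit vector along $(-p,1)$. Then

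$$Y\big((t,\phi),\nu_{\phi_t}\big)=y,\qquad y\mapsto(\phi,\phi_t)(y,t)\ \text{ is uniformly bi-Lipschitz}. \tag{3}$$

The kernel of $F$ is conormal to these graphs. Thus $F$ is microlocally equal to

$$F_be_\xi(y)=\int e^{i(\xi_1t+\xi_2\phi(y,t))}\,b(y,t,\xi_2)\,dt, \tag{4}$$

where $b$ has order $1/2$, is elliptic near the point, and vanishes for $\xi_2\le1$.

Points with $\kappa=\infty$ are brought to this form by replacing $F$ with $Fe^{-i|D|}$. This translates $x$ along $\nu$ and changes $1/\kappa$ by one. A unimodular Fourier multiplier can be absorbed in the filters of (1) and changes none of the quantities defined below, so we suppress it. Modulo a smoothing operator, $F$ is then a finite sum of operators (4), each with $b$ supported in a small part of its chart.

### 2.3 Peak intensity and apertures

The *mean peak intensity* and its exponent are

$$I(\lambda)=\operatorname*{avg}_{\xi\in\Xi}\ \max_{y\in G}|Fe_\xi(y)|^2,\qquad \gamma=\limsup_{\lambda\to\infty}\frac{\log I(\lambda)}{\log\lambda}.$$

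There is also a purely geometric measure of focusing. For $\mu\ge1$, let the *aperture* $\ell_\mu(\nu)$ be the largest $\ell\le1$ such that $Y(\cdot,\nu)$ routes some segment of length $\ell$ orthogonal to $\nu$ into a set of diameter at most $1/(\mu\ell)$. This is the widest piece of a plane wave that is focused to its diffraction limit. Set

$$\Phi(\mu)=\mu\int_{\mathbb S^1}\ell_\mu(\nu)^2\,d\nu,\qquad \Phi^*(\lambda)=\sup_{1\le\mu\le\lambda}(\lambda/\mu)^{1/2}\,\Phi(\mu).$$

In optical terms $\Phi$ is a mean Fresnel number. Since $Y$ is Lipschitz, $\ell_\mu\gtrsim\mu^{-1/2}$. Hence $1\lesssim\Phi(\mu)\lesssim\mu$ and $\Phi^*(\lambda)\gtrsim\lambda^{1/2}$.

## 3 The width of a FIONet

### 3.1 Stable networks

In (1) we allow any weights $a_j:G\to\mathbb C$, any warps $T_j:G\to\mathbb T^2$ and any filters $H_je_\xi=h_j(\xi)e_\xi$. The *gain* of the network is

$$\Gamma=\max_{y\in G}\ \sum_j|a_j(y)|^2\operatorname*{avg}_{\xi\in\Xi}|h_j(\xi)|^2 .$$

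For white noise input of unit variance, this is the largest sum of the channel variances at a pixel. We call the network *stable* if $\Gamma\le1$. We write $W_\epsilon(\lambda)$ for the least width of a stable network with $\|\mathcal N-F\|\le\epsilon$ on $\mathcal H$.

Splitting each channel into $m$ equal parts divides $\Gamma$ by $m$. Our lower bounds therefore apply to every network, with $N\lceil\Gamma\rceil$ in place of $N$.

### 3.2 Sharing filters among directions

The idea of the construction is as follows. Near a caustic a front is straight, to within a wavelength, over a length $\ell\gg\lambda^{-1/2}$. A filter matched to such a piece must be oriented to within $1/(\lambda\ell)$. One channel per orientation would give width $\lambda\ell$, which is $\lambda^{2/3}$ for folds and $\lambda^{3/4}$ for cusps.

Each pixel, however, uses only a few of these orientations. We therefore put many of them in one filter, each with its own random translation. At each pixel the warp undoes the translation of the orientation needed there. The other orientations produce crosstalk, which averages out over about $\lambda\ell^2$ independent copies.

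### 3.3 Approximating FIOs with caustics

**Theorem 1.** *There is $\epsilon_0>0$ such that the following hold for every $\delta>0$, all large $\lambda$, and $\lambda^{-1}\le\epsilon\le\epsilon_0$.*

*(a) $W_\epsilon(\lambda)\le\epsilon^{-2}\lambda^\delta\,\Phi^*(\lambda)$.*

*(b) $W_\epsilon(\lambda)\gtrsim\Phi(\lambda)/\log\lambda$. If $F$ is heterogeneous, then also $W_\epsilon(\lambda)\gtrsim\lambda^{1/2}$.*

*(c) $\Phi(\lambda)/\log\lambda\lesssim I(\lambda)\le\lambda^\delta\,\Phi(\lambda)$.*

*Consequently, for heterogeneous $F$ and fixed $0<\epsilon\le\epsilon_0$,*

$$\limsup_{\lambda\to\infty}\frac{\log W_\epsilon(\lambda)}{\log\lambda}=\max\Big(\frac12,\gamma\Big).$$

The last statement follows from the others: by (c), $\Phi$ has exponent $\gamma$, so $\Phi^*$ has exponent $\max(1/2,\gamma)$.

**Theorem 2.** *Suppose that $F$ has a caustic point. For every $L$ there is $c_L>0$ such that, for large $\lambda$, every stable network with $L$-Lipschitz warps and error at most $\epsilon_0$ has width at least $c_L\lambda$.*

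*Conversely, for some $L$ and every $\delta>0$, there are such networks of width at most $\lambda^{1+\delta}$ with error $O(\lambda^{-\infty})$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 4 Examples

### 4.1 Folds, cusps and perfect foci

The *order* of $(x,\nu)$ is the least $k\ge1$ with $\partial_\perp^kY\neq0$. Folds have order 2 and cusps have order 3. A local model of order $k$ is $\phi=y_1+y_2t+t^{k+1}$. Any caustic point of finite order makes $F$ heterogeneous.

**Corollary 3.** *Suppose that all points have order at most $k$, where $k\ge2$, and that order $k$ occurs for a set of directions of positive measure. Then $\gamma=(k-1)/(k+1)$, and $W_\epsilon(\lambda)=\lambda^{\max(1/2,\gamma)+o(1)}$ for fixed $\epsilon\le\epsilon_0$.*

*Proof.* By Taylor's formula and the equivalence of norms on polynomials, a short segment of length $\ell$ centered at $x$ is routed to a set of diameter at least

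$$c\sum_{i=1}^k\ell^i\,|\partial_\perp^iY(x,\nu)|-C\ell^{k+1}. \tag{5}$$

By compactness this is $\gtrsim\ell^k$, so $\ell_\lambda\lesssim\lambda^{-1/(k+1)}$. At a point of order $k$ the diameter is $O(\ell^k)$, which gives the reverse bound for that direction. Thus $\Phi(\lambda)\approx\lambda^{(k-1)/(k+1)}$, and Theorem 1 applies. ∎

If a whole segment is routed to one point for a set of directions of positive measure, then $\Phi(\lambda)\approx\lambda$. This gives the last row of the table.

### 4.2 Generic geometries

As the direction varies, points of order 4 can appear and persist under perturbation. They are brighter than cusps, but too rare to change the width.

**Corollary 4.** *For a $C^\infty$ open and dense set of canonical transformations, $W_\epsilon(\lambda)\le\epsilon^{-2}\lambda^{1/2+o(1)}$.*

*Proof.* We require that $0$ be a regular value of $(\kappa,\partial_\perp\kappa,\partial_\perp^2\kappa)$. This is an open condition.

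In a chart (3), $\kappa$ is a nonvanishing multiple of $\phi_{tt}$. Also, $\partial_\perp$ is a nonvanishing multiple of $\partial_t+\phi_{tt}X$ for a smooth vector field $X$. The triple is therefore an invertible triangular transform of $(\phi_{tt},\phi_{ttt},\phi_{tttt})$. Add to $\phi$ a cutoff times $c_2t^2+c_3t^3+c_4t^4$. By Sard's theorem, almost every small $(c_2,c_3,c_4)$ achieves the condition where the cutoff is one. Finitely many such perturbations prove density.

Under the condition, the triple has finitely many zeros, and $\partial_\perp^3\kappa\ne0$ at each. All orders are thus at most 4, and $\ell=\ell_\lambda(\nu)\lesssim\lambda^{-1/5}$. Let $d(\nu)$ be the distance from $\nu$ to the directions of the zeros, or 1 if there are none. Then $\sum_{i\le3}|\partial_\perp^iY|\gtrsim d(\nu)$, so (5) with $k=3$ gives

$$\ell^3d(\nu)\lesssim(\lambda\ell)^{-1}+\ell^4\lesssim(\lambda\ell)^{-1}.$$

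Hence $\lambda\ell^2\lesssim(\lambda/d(\nu))^{1/2}$. Integrating gives $\Phi(\lambda)\lesssim\lambda^{1/2}$, and Theorem 1(a) applies. ∎

## 5 Conclusion and future work

One stage of filters and warps passes through generic caustics without increasing the parabolic width exponent. To do so it must give up uniformly Lipschitz grids, and a routing network restricted to such grids pays quadratically in width.

We do not know whether the factor $\epsilon^{-2}$ can be improved, which matters when the error must decay as a power of $\lambda$. Our lower bounds weaken as the gain grows and do not cover nonlinear filters. We have not treated higher dimensions, or whether training finds the rough warps.

## Appendix A. Building the network: proofs of the upper bounds

Fix a small $\delta>0$ and put $\Lambda=\lambda^\delta$. Constants may now depend on $\delta$. We write $A\lessapprox B$ for $A\lesssim\Lambda^CB$ with an absolute constant $C$. Since $\delta$ is arbitrary, such losses are acceptable.

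The proof of Theorem 1(a) has three parts:

1. a sum over frequency sectors, few of which are used at each pixel, has a narrow network;
2. each operator (4) splits into few such sums;
3. the cost of each sum is controlled by $\Phi^*$.

### Part (i): sharing filters

Let $\mathcal B$ be a family of disjoint subsets of $\Xi$. Let $\Pi_B$ be the corresponding projections and $\Pi=\sum_B\Pi_B$. Consider operators $V_Bu(y)=\int_{\mathbb T^2}k_B(y,x)u(x)\,dx$, with $dx$ normalized. Call $B$ *active* at $y$ if $k_B(y,\cdot)\neq0$.

**Lemma 5.** *Suppose that at most $n$ sets are active at each pixel, and that*

$$\int|k_B(y,x)|\,dx\le\alpha,\qquad\operatorname*{avg}_y|k_B(y,x)|\le\alpha'.$$

*Put*

$$\rho=\sum_B\frac{|B|}{|G|},\qquad \mathcal M=\operatorname*{avg}_y\sum_B\Big(\int|k_B(y,x)|\,dx\Big)^2,\qquad v=1+\alpha\alpha'+\rho\alpha^2+\frac{\mathcal M}n .$$

*Let $0<\epsilon<1$, and let $n,v,1/\epsilon$ be bounded by a fixed power of $\lambda$. Then $\sum_BV_B\Pi_B$ is within $\epsilon$ of a network with gain at most $\epsilon$ and width $O(nv\epsilon^{-2}\log^5\lambda)$.*

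*Proof.* We use the following consequence of the main theorem of [11]. For independent centered random matrices with dimensions polynomial in $\lambda$,

$$\mathbb E\Big\|\sum Z_i\Big\|^2\lesssim\log^2\lambda\,\Big(\Big\|\sum\mathbb EZ_i^*Z_i\Big\|+\Big\|\sum\mathbb EZ_iZ_i^*\Big\|+\mathbb E\max_i\|Z_i\|^2\Big). \tag{6}$$

Let $K=\lceil Cv\epsilon^{-2}\log^4\lambda\rceil$. The index $r$ runs from 1 to $K$, and all random choices are independent.

*Sampling.* For $B$ active at $y$, draw $x_{yBr}$ with density proportional to $|k_B(y,\cdot)|$. Let $c_{yBr}$ have modulus $\int|k_B(y,x)|dx$ and the phase of $k_B(y,x_{yBr})$. Set $V_{Br}u(y)=c_{yBr}\,u(x_{yBr})$, and set it to zero at inactive pixels. Then

$$\mathbb EV_{Br}=V_B,\qquad\|V_Bu\|^2\le\mathbb E\|V_{Br}u\|^2\le\alpha\alpha'\|u\|^2 .$$

One row of $V_{Br}\Pi_B$ has squared operator norm at most $\alpha^2|B|/|G|$. For a row of $V_{Br}\Pi$ the bound is $\rho\alpha^2$.

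Apply (6) to

$$E_0=\frac1K\sum_{r,B}(V_{Br}-V_B)\Pi_B,$$

with one summand for each $(y,B,r)$. The three terms in (6) are at most $\alpha\alpha'/K$, $\rho\alpha^2/K$ and $4\rho\alpha^2/K^2$. Apply (6) in the same way to the direct sum of all the $(V_{Br}-V_B)\Pi$. With $A=\max_{B,r}\|V_{Br}\Pi\|$, we obtain

$$\mathbb E\|E_0\|^2\lesssim K^{-1}v\log^2\lambda,\qquad\mathbb EA^2\lesssim v\log^2\lambda. \tag{7}$$

*Mixing.* Draw labels $\pi_{Br}$ uniformly from $\{1,\dots,n\}$ and shifts $z_{Br}$ uniformly from $\mathbb T^2$. With $R_zu=u(\cdot+z)$, define

$$H_{jr}=\sum_{B:\ \pi_{Br}=j}R_{z_{Br}}\Pi_B,\qquad\mathcal N=\frac1K\sum_{r,B}V_{Br}R_{-z_{Br}}H_{\pi_{Br},r}.$$

Then $\mathcal N=\sum_BV_B\Pi_B+E_0+E_1$, where the crosstalk is

$$E_1=\frac1K\sum_r\sum_{B\ne B'}\mathbf 1_{\{\pi_{Br}=\pi_{B'r}\}}\,V_{Br}R_{z_{B'r}-z_{Br}}\Pi_{B'}.$$

We use the usual decoupling by subsets. For $\mathcal A\subset\mathcal B$, let $E_{\mathcal A}$ be the part of this sum with $B\in\mathcal A$ and $B'\notin\mathcal A$. Then $E_1$ is four times the average of $E_{\mathcal A}$ over all $\mathcal A$.

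Fix $\mathcal A$, and let $H'_{jr}$ be the part of $H_{jr}$ coming from sets outside $\mathcal A$. Condition on the samples, and on the labels and shifts of those sets. Now $E_{\mathcal A}$ is the sum of the independent matrices

$$Z_{Br}=K^{-1}V_{Br}R_{-z_{Br}}H'_{\pi_{Br},r},\qquad B\in\mathcal A.$$

They are centered because $\mathbb ER_z=0$ on $\mathcal H$, and $\|Z_{Br}\|\le A/K$.

We have $\sum_jH'_{jr}H'^*_{jr}\preceq\Pi$. Moreover, $V_{Br}\Pi V_{Br}^*$ is at most $A^2$ times the projection onto the pixels where $B$ is active. Therefore

$$\sum\mathbb EZ_{Br}Z_{Br}^*\preceq\frac1{nK^2}\sum_{r,B}V_{Br}\Pi V_{Br}^*\preceq\frac{A^2}K .$$

Since $\mathbb E_z\|V_{Br}R_zw\|^2=\operatorname{avg}_y|c_{yBr}|^2\,\|w\|^2$, we also have

$$\sum\mathbb EZ_{Br}^*Z_{Br}\preceq\frac{\mathcal M}{nK}.$$

By (6), (7) and convexity, $\mathbb E\|E_1\|^2\lesssim K^{-1}v\log^4\lambda$. For large $C$, it follows that $\|E_0+E_1\|\le\epsilon$ with probability at least $3/4$.

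*Counting channels.* Let $d=\lceil\log\lambda\rceil$. For fixed $(y,j,r)$, the probability that at least $d$ sets active at $y$ receive the label $j$ is at most $\binom ndn^{-d}\le1/d!$. With probability tending to one, this happens for no triple.

Each pixel then samples each $H_{jr}u$ at most $d$ times. So $\mathcal N$ has the form (1) with $nKd$ channels, and its gain is at most $d\rho\alpha^2|G|/(K|\Xi|)\le\epsilon$. ∎

### Part (ii): decomposing the fronts

Fix one operator $F_b$ as in (4). We cut each front into arcs of length about $n\ell$, where $\ell$ is a length over which the arc is straight to within a wavelength.

**Lemma 6.** *For each $y$ there is a smooth partition of unity $\{\psi_J\}$ on the $t$-support of $b$, with $\lessapprox1$ terms. Each $\psi_J$ is supported in an interval $J$ that has a type $(\ell,n)$, with $\ell\lambda^{1/2},n\in\{1,2,4,\dots\}$ and $n\ell\approx|J|\lesssim1/\Lambda$. On $J$,*

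$$|\psi_J^{(k)}|\lesssim_k\ell^{-k}\quad(k\ge0),\qquad|\lambda\partial_t^k\phi|\lesssim_k\ell^{-k}\quad(k\ge2), \tag{8}$$

*and either $n\lesssim1$ or $|\lambda\phi_{tt}|\gtrsim\ell^{-2}$ throughout $J$.*

*Proof.* Start with a smooth partition into $O(\Lambda)$ intervals of length $1/\Lambda$. On the double of each, the Taylor polynomial $Q$ of $\phi_{tt}(y,\cdot)$ of degree $\lceil2/\delta\rceil$ satisfies

$$|\partial_t^k(\phi_{tt}-Q)|\lesssim_k\lambda^{-2}\Lambda^k\qquad(k\ge0). \tag{9}$$

Let $Z$ be the set of complex zeros of $Q$, taken to be empty if $Q=0$. The function

$$w(t)=\lambda^{-1/2}+\min\big(\Lambda^{-1},\operatorname{dist}(t,Z)\big)$$

is 1-Lipschitz. Refine by a Whitney partition, with intervals $J$ of center $t_J$, length $w(t_J)/4$ and bounded overlap, and with $|\psi_J^{(k)}|\lesssim_k|J|^{-k}$. Each original interval produces $\lesssim\int dt/w\lesssim\log\lambda$ of them.

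If $w(t_J)\le2\lambda^{-1/2}$, take $\ell=\lambda^{-1/2}$ and $n=1$. Then (8) follows from the smoothness of $\phi$.

Otherwise $\operatorname{dist}(t_J,Z)\ge2|J|$. Factoring $Q$ gives $|Q|\approx|Q(t_J)|$ and $|Q^{(k)}|\lesssim|Q(t_J)|\,|J|^{-k}$ on $J$. Take

$$\ell=\min\big(|J|,\,|\lambda Q(t_J)|^{-1/2}\big)\gtrsim\lambda^{-1/2},\qquad n=|J|/\ell .$$

The claims follow from (9), and they survive rounding $\ell$ and $n$ to the allowed values. ∎

There are $O(\log^2\lambda)$ types. Hence $F_b$ is a sum of $\lessapprox1$ *slices*, in each of which a pixel keeps at most one interval $J(y)$ and all intervals have the same type. Fix a slice and put

$$\kappa_0=\frac1{\lambda\ell^2},\qquad\sigma=\frac\Lambda{\lambda\ell}=\Lambda\kappa_0\ell .$$

Frequencies outside the cone $|\xi_1|\le\xi_2/2$ contribute $O(\lambda^{-\infty})$ to (4). Divide the cone into sectors $B$ given by $-\xi_1/\xi_2\in[p_B,p_B+\sigma)$, where $p_B\in\sigma\mathbb Z$. Let $\omega$ be a cutoff equal to one on $[-2,2]$ and supported in $[-3,3]$.

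For $\xi\in B$ we may insert $\omega((\phi_t-p_B)/\sigma)$ in the integral at a cost $O(\lambda^{-\infty})$. Indeed, in the variable $t/\ell$ the phase has derivative $\gtrsim\Lambda$ on the discarded part. By (8), its higher derivatives and those of the cutoffs are bounded. Each integration by parts thus gains a factor $\Lambda$.

Next cut $b$ off smoothly to $\xi_2\approx\lambda$, without changing it on the cone, and take its Fourier transform in $\xi_2$. Up to $O(\lambda^{-\infty})$, the slice becomes $\sum_BV_B\Pi_B$. Here $k_B$ is the periodization of a kernel bounded by

$$C\lambda^{3/2}\big(1+\lambda|x_2-\phi(y,t)|\big)^{-4}\ \mathbf 1_{\{t\in J(y),\ |\phi_t(y,t)-p_B|\le3\sigma\}}. \tag{10}$$

We discard the sectors that are nowhere active.

On $J(y)$ the slope $\phi_t$ varies by $O(\kappa_0n\ell)$, so $O(n)$ sectors are active at each pixel. By the last assertion of Lemma 6, the set of $t$ allowed in (10) has measure $O(\Lambda\ell)$. We may therefore take $\alpha=C\Lambda\lambda^{1/2}\ell$. By (3) and $\sigma\ge1/\lambda$, we may take $\alpha'=C\lambda^{1/2}\sigma$. Thus

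$$\alpha\alpha'\lessapprox1,\qquad\alpha^2\lessapprox\frac1{\kappa_0},\qquad\mathcal M\lesssim\alpha\lambda^{1/2}\operatorname*{avg}_y|J(y)|\lessapprox\frac{\operatorname{avg}_y|J(y)|}{\kappa_0\ell}. \tag{11}$$

### Part (iii): bounding the cost by apertures

For $s=\ell,2\ell,4\ell,\ldots\le1$, put $\mu=\lambda\ell^2/s^2\in[1,\lambda]$ and

$$P_s=\{p\in[-1,1]:\ell_\mu(\nu_p)\ge s/C_1\},$$

with $C_1$ large. By Chebyshev's inequality,

$$|P_s|\lesssim\kappa_0\,\Phi(\lambda\ell^2/s^2)\le\kappa_0\,(\ell/s)\,\Phi^*(\lambda). \tag{12}$$

Note that $1/(\mu s)=\kappa_0s$. Passing to a subsegment therefore gives the following test:

$(*)$ If a segment of slope $p$ and length $\gtrsim s$ is routed into a set of diameter $\lesssim\kappa_0s$, then $p\in P_s$.

We choose $C_1$ to exceed the constants in the two uses of $(*)$ below.

*The density $\rho$.* Let $t_0\in J(y)$, $|p-\phi_t(y,t_0)|\le\kappa_0\ell$ and $s\le n\ell$. Consider the line of slope $p$ through $(t_0,\phi(y,t_0))$. On a subinterval of $J(y)$ of length $\approx s$, it differs from the front by $O(\kappa_0s)$ in height and slope. By (3), that segment is routed to within $O(\kappa_0s)$ of $y$. Hence

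$$p\in P_s\qquad\text{for all }s\le n\ell. \tag{13}$$

So for every active sector, $P_s$ contains an interval of length $\kappa_0\ell$ within $4\sigma$ of $p_B$. There are thus $O(|P_s|/(\kappa_0\ell))$ active sectors. Each has $O(\lambda^2\sigma)$ frequencies, so $\rho\lesssim\Lambda|P_s|$. Taking $s=\ell$ and $s=n\ell$ in (12), and using (11), we get

$$\rho\alpha^2\lessapprox\Phi(\lambda),\qquad n\rho\alpha^2\lessapprox\Phi^*(\lambda). \tag{14}$$

*The mass $\mathcal M$.* Moving $y$ within its grid cell changes $\phi_t$ and $\phi_{tt}$ by $O(1/\lambda)$, which is much less than $\kappa_0\ell$. By (8) and (13), $\operatorname{avg}_y|J(y)|\lesssim|E|$, where

$$E=\{(y,t)\text{ near the support of }b:\ |\phi_{tt}|\le C\kappa_0,\ \phi_t\in P_\ell\}.$$

Use the coordinates $(t,q,p)=(t,\phi-t\phi_t,\phi_t)$, whose Jacobian is $\approx1$ by (3). In these coordinates $y=Y((t,q+pt),\nu_p)$. Differentiating $\phi=q+pt$ and $\phi_t=p$ gives

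$$\nabla_y\phi\cdot\partial_ty=0,\qquad\nabla_y\phi_t\cdot\partial_ty=-\phi_{tt},$$

so $|\partial_ty|\approx|\phi_{tt}|$.

Fix $(q,p)$ with $p\in P_\ell$. As in (9), on intervals of length $1/\Lambda$ the function $t\mapsto\phi_{tt}$ is within $\kappa_0$ of a polynomial of bounded degree. The section of $E$ is therefore covered by $O(\Lambda)$ intervals on which $|\partial_ty|\lesssim\kappa_0$. By $(*)$, each has length $\lesssim\max\{s:p\in P_s\}$. Integrating over $(q,p)$ and using (12), we find

$$|E|\lessapprox\sum_ss\,|P_s|\lessapprox\kappa_0\ell\,\Phi^*(\lambda).$$

By (11), $\mathcal M\lessapprox\Phi^*(\lambda)$.

*Conclusion.* We also have $n\lesssim\lambda^{1/2}\lesssim\Phi^*(\lambda)$. Thus $nv\lessapprox\Phi^*(\lambda)$ in Lemma 5. Let $m\lessapprox1$ be the number of slices in all charts. Apply the lemma to each slice with accuracy $\epsilon/(2m)$ and add the networks. The sum is stable, has error at most $\epsilon$, and has width $\lessapprox\epsilon^{-2}\Phi^*(\lambda)$. This proves Theorem 1(a).

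Since $|V_Be_\xi|\le\alpha$, the mean peak intensity of a slice is $O(\rho\alpha^2)$, up to a negligible term. The first bound in (14) now gives the upper bound in Theorem 1(c). ∎

### The upper bound in Theorem 2

Replace the integral in (4) by a Riemann sum with step $c/\lambda$. For small $c$, Poisson summation and nonstationary phase give an error $O(\lambda^{-\infty})$.

Expand $b$, cut off to $\xi_2\approx\lambda$, in a Fourier series in $\xi_2/\lambda$. The coefficients are bounded by $\lambda^{1/2}$ times a rapidly decreasing sequence. Keep $\Lambda$ terms and use the exponentials, restricted to the cone, as filters.

This gives $O(\lambda\Lambda)$ channels with gain $O(\lambda\cdot\lambda^{-2}\cdot\lambda)=O(1)$. The warps are $y\mapsto(t,\phi(y,t))$, which extend to uniformly Lipschitz maps of the torus. Splitting the channels makes the network stable. ∎

## Appendix B. Testing with wave packets: proofs of the lower bounds

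For a stable network we discard zero filters and normalize $\operatorname{avg}_\xi|h_j|^2=1$. Then $\sum_j|a_j(y)|^2\le1$ at every pixel.

### Part (i): focusing requires width

For a linear map $A:\mathcal H\to\mathbb C^G$, let $P_A(\xi)=\max_y|Ae_\xi(y)|^2$. For a stable network, Cauchy–Schwarz gives $P_{\mathcal N}(\xi)\le\sum_j|h_j(\xi)|^2$, whatever the warps. Hence

$$\operatorname*{avg}_\xi P_{\mathcal N}(\xi)\le N.$$

The next lemma, with $A=\mathcal N$ and with $A=F$, therefore proves the first bounds in Theorem 1(b) and (c).

**Lemma 7.** *If $\|A-F\|\le\epsilon_0$ and $\epsilon_0$ is small enough, then $\operatorname{avg}_\xi P_A(\xi)\gtrsim\Phi(\lambda)/\log\lambda$.*

*Proof.* Fix $\nu$ and a segment realizing $\ell_\lambda(\nu)$. Work in one of finitely many charts (4), with $b$ elliptic near the midpoint $(t_0,\phi_0)$. Write $\nu=\nu_p$, let $y_0$ be the image of the midpoint, and put $\ell=c\,\ell_\lambda(\nu)$ with $c$ small.

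Choose nonnegative bumps $\psi$ on $[-1,1]$ and $\beta$ on $[2,3]$. Let $u$ be the periodization of

$$\psi\Big(\frac{t-t_0}\ell\Big)\int e^{i\tau(x_2-\phi_0-p(t-t_0))}\frac{\beta(\tau/\lambda)}{b(y_0,t_0,\tau)}\,d\tau,$$

projected onto $\mathcal H$. Since $\ell\gtrsim\lambda^{-1/2}$, the projection changes it by $O(\lambda^{-\infty})$, and $u$ is microlocalized in the chart. Its Fourier coefficients satisfy

$$|\hat u(\xi)|\lesssim\frac{\lambda^{-1/2}\ell}{(1+\ell|\xi\cdot\nu^\perp|)^2},\qquad\text{so}\qquad\|u\|^2\lesssim\ell,\quad\sum|\hat u|\lesssim\lambda^{1/2}. \tag{15}$$

Up to $O(\lambda^{-\infty})$,

$$Fu(y)=\iint e^{i\tau(\phi(y,t)-\phi_0-p(t-t_0))}\,\frac{b(y,t,\tau)}{b(y_0,t_0,\tau)}\,\psi\Big(\frac{t-t_0}\ell\Big)\beta(\tau/\lambda)\,dt\,d\tau .$$

Consider the pixels

$$G_0=\Big\{y\in G:\ |y-y_0|\le\frac1{\lambda\ell_\lambda(\nu)},\ \ |\phi(y,t_0)-\phi_0|\le\frac1{10\lambda}\Big\}.$$

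Since $\nabla_y\phi\ne0$ and $C_0$ is large, $|G_0|/|G|\gtrsim1/(\lambda^2\ell)$.

The point of the segment above $t$ is routed to a point $y_t$ with $\phi_t(y_t,t)=p$ and $|y_t-y_0|\le1/(\lambda\ell_\lambda(\nu))$. For $y\in G_0$ it follows that $|\phi_t(y,t)-p|\lesssim1/(\lambda\ell_\lambda(\nu))$. The phase in the integral thus has modulus at most $0.3+O(c)$, and the ratio of amplitudes is $1+O(c+\lambda^{-1/2})$.

Consequently $|Fu|\gtrsim\lambda\ell$ on $G_0$, and $\|\mathbf 1_{G_0}Fu\|^2\gtrsim\ell\gtrsim\|u\|^2$. These constants are uniform in $\nu$. For small $\epsilon_0$, some pixel of $G_0$ therefore has $|Au(y)|\gtrsim\lambda\ell$. By Cauchy–Schwarz, (15) and $\ell\le1$,

$$\lambda^2\ell^2\lesssim\Big(\sum|\hat u|\Big)\Big(\sum|\hat u|\,P_A\Big)\lesssim\sum_{\xi\in\Xi}\frac{P_A(\xi)}{1+|\xi\cdot\nu^\perp|}.$$

Integrate over $\nu$, using $\int(1+|\xi\cdot\nu^\perp|)^{-1}d\nu\lesssim\lambda^{-1}\log\lambda$ and $|\Xi|\approx\lambda^2$. ∎

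### Part (ii): one filter cannot match many fronts

Fix a noncaustic point $(x_0,\nu_0)$ with image $y_0$, and a unit vector $e$. Both will be chosen below. Constants may depend on them, but $\epsilon_0$ will not. Use the form (2), take a bump $\beta\ge0$ supported close to $2\nu_0$, and set

$$y_m=y_0+\frac m\lambda e,\qquad u_m=\frac1\lambda\sum_\xi\beta(\xi/\lambda)\,e^{-iS(y_m,\xi)}e_\xi,\qquad0\le m\le c\lambda,$$

with $c$ small. Then $\|u_m\|\approx1$. Since $\partial_y\partial_\xi S$ is invertible, Poisson summation and integration by parts give

$$|Fu_m(y)|\lesssim\lambda\big(1+\lambda\operatorname{dist}(y,y_m)\big)^{-2}. \tag{16}$$

For any $u\in\mathcal H$, the function $Fu$ is a trigonometric polynomial of degree $O(\lambda)$ up to $O(\lambda^{-\infty})\|u\|$. Its grid norm therefore agrees with its $L^2$ norm to that accuracy. By ellipticity we may choose $\epsilon_0$ so that $\|Fu\|\ge3\epsilon_0\|u\|$ on $\mathcal H$.

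By (16), there is a constant $R$ such that the part of $Fu_m$ within $R/\lambda$ of $y_m$ has norm at least $2\epsilon_0\|u_m\|$. If $\|\mathcal N-F\|\le\epsilon_0$, this disc contains a pixel $y_m^*$ with $|\mathcal Nu_m(y_m^*)|\gtrsim\lambda$.

Let $\mathcal G_j$ be the Gram matrix of the vectors $v_{jm}(\xi)=\hat u_m(\xi)e^{iT_j(y_m^*)\cdot\xi}$. Stability gives

$$\lambda^3\lesssim\sum_m|\mathcal Nu_m(y_m^*)|^2\le\sum_j\sum_m\Big|\sum_\xi h_j(\xi)v_{jm}(\xi)\Big|^2\lesssim\lambda^2N\max_j\|\mathcal G_j\|. \tag{17}$$

Let $w$ be a shortest representative of $T_j(y_m^*)-T_j(y_{m'}^*)$, and put $\Delta=\lambda\big(S(y_m,\cdot)-S(y_{m'},\cdot)\big)$. By Poisson summation,

$$\mathcal G_j(m,m')=\int\beta(\zeta)^2e^{i(\lambda w\cdot\zeta-\Delta(\zeta))}\,d\zeta+O(\lambda^{-\infty}).$$

All derivatives of $\Delta$ are $O(|m-m'|)$ on the support of $\beta$.

*Heterogeneous operators.* There is a point where $\kappa\ne0,\infty$ and $\nabla_x\kappa\ne0$. Take it as $(x_0,\nu_0)$, with coordinates in which $\nu_0=(0,1)$. Since $\partial_{\xi_1}^2S(y,\nu_0)=-1/\kappa$, we can choose $e$ with $\partial_e\partial_{\xi_1}^2S(y_0,\nu_0)\ne0$.

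Then $|\partial_{\zeta_1}^2\Delta|\gtrsim|m-m'|$. Van der Corput's lemma gives $|\mathcal G_j(m,m')|\lesssim(1+|m-m'|)^{-1/2}$, uniformly in $w$. Summing over a row, $\|\mathcal G_j\|\lesssim\lambda^{1/2}$. By (17), $N\gtrsim\lambda^{1/2}$. This completes the proof of Theorem 1. ∎

*Lipschitz warps.* Not every point is a caustic point. Otherwise, for an irrational direction, $Y(\cdot,\nu)$ would be constant on a dense line and hence on the torus, contradicting $\eta\cdot dY=\nu\cdot dx$.

If $F$ has a caustic, there are therefore noncaustic points at which $(D_xY)^{-1}=\partial_y\partial_\xi S$ has arbitrarily large norm. Choose such a point and $e$ with $|\partial_e\partial_\xi S(y_0,\nu_0)|>L+2$. On the support of $\beta$,

$$|\nabla\Delta|\ge(L+1)|m-m'|,\qquad\text{whereas}\qquad\lambda|w|\le L\big(|m-m'|+2R\big).$$

For large $|m-m'|$ the phase thus has gradient $\gtrsim|m-m'|$. Integration by parts gives $|\mathcal G_j(m,m')|\lesssim(1+|m-m'|)^{-2}$, so $\|\mathcal G_j\|\lesssim1$. By (17), $N\ge c_L\lambda$. This completes the proof of Theorem 2. ∎
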